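\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\pr}{\mathrm{pr}}
\DeclareMathOperator{\Cov}{Cov}

\title{Single-seed generation of fractional and Volterra paths\\
and their integrals for adaptive solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

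\begin{document}
\maketitle

\begin{abstract}
The Virtual Brownian Tree (VBT) of Jelin\v{c}i\v{c}, Foster and Kidger evaluates Brownian motion and its first two time integrals from one seed, with constant memory and $\cO(\log(1/\varepsilon))$ operations per query. Its answers have the exact joint law at fixed times separated by a grid of mesh $\varepsilon$. Both the construction and its proof rest on the Markov property.

We obtain the same exactness, the same memory bound and the same cost in expectation without the Markov property. The result holds for a class of Gaussian Volterra processes that includes fractional Brownian motion of every Hurst index, Mat\'ern processes and the correlated noises of the rough Bergomi model. Any fixed number of time integrals can be generated. Query times may depend on earlier answers, the tolerance may vary between queries, and dyadic times need no spacing at all.

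We also prove that no generator is exact at all real times, and that for fractional Brownian motion with Hurst index other than $1/2$ no linear rule of the VBT type is exact even at well separated times.
\end{abstract}

\section{Introduction}

This paper constructs a stateless generator that gives exact, non-chronological access to Gaussian noise with memory and to the time integrals of that noise. Such access is needed by a solver that rejects steps, runs backwards in time, or shares a path with another solver.

For Brownian motion (BM), Jelin\v{c}i\v{c}, Foster and Kidger \cite{JFK} provide it by extending the Virtual Brownian Tree (VBT) of \cite{Li}. Their main result \cite[Theorem 4.2]{JFK} concerns the triple $(W,H,K)$ of BM and its space-time and space-time-time L\'evy areas. It states that the generated values have the correct joint law at any fixed times such that a point of the grid $2^{-L}\mathbb Z$ lies between each two consecutive ones. A query costs $\cO(L)$ operations, and only the seed is stored.

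The VBT refines each interval from the data at its two endpoints. For fractional Brownian motion (fBM) this gives the wrong law, since the refinement of one interval is correlated with the refinements of all the others. A stateless generator does not know which of those have been queried, so it has to be consistent with all of them while computing almost none.

Our main result, Theorem \ref{thm:main}, shows that this is possible with $\cO(L)$ expected operations and constant memory. It strengthens the theorem of \cite{JFK} in four ways.
\begin{enumerate}
\item BM is replaced by any process in the non-Markovian class of Definition \ref{def:process}, including fBM with any Hurst index in $(0,1)$.
\item Any fixed number of time integrals is generated, in place of two.
\item Exactness holds when query times are chosen from earlier answers, as they are by an adaptive solver.
\item Each query has its own tolerance, and no spacing is required between dyadic times.
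\end{enumerate}
The first point is the main contribution. For fBM with Hurst index other than $1/2$, we know of no exact stateless generator in the literature with cost $o(2^L)$ per query, even for grid times and without integrals. The result is a complexity bound with large constants, and we do not report an implementation.

The construction keeps the tree and correlates the Gaussian coefficients at its nodes. We write each coefficient as a rapidly convergent series in shared Gaussians plus a small independent Gaussian. The independent part is realised as the error made by rounding the series to a random lattice. Finitely many terms determine the rounded value, provided that the unread terms can be bounded with certainty. We arrange the shared Gaussians so that such bounds are available at constant cost.

\subsection{Structure of this paper}

Section \ref{sec:back} defines the processes and the model of computation, and reviews earlier work. Section \ref{sec:theory} develops the ingredients just described. Section \ref{sec:impl} assembles them into an algorithm and proves the main theorem and the two impossibility results. Section \ref{sec:app} gives the consequence for adaptive solvers. The analytic estimates are proved in Appendix \ref{sec:proofs}.

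\section{Related Work and Theoretical Background}\label{sec:back}

\paragraph{Volterra processes} As in \cite{JFK}, time is normalised to $[0,1]$. A \emph{kernel of order} $\beta\in(-\frac12,\frac12)$ is a function $\kappa$ that vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$, and satisfies
\begin{equation}\label{eq:kernel}
|\kappa^{(l)}(t)|\le C_l\,t^{\beta-l}\qquad(t>0,\ l\ge0).
\end{equation}
We write $\kappa^{(-l)}$ for its $l$-fold integral from $0$, so that \eqref{eq:kernel} also holds for negative $l$. The kernel is \emph{invertible} if some kernel $\tilde\kappa$ of order $-\beta$ satisfies $(\kappa*\tilde\kappa)(t)=t$ on $[0,1]$.

\begin{definition}[The process and its integrals]\label{def:process}
Let $W$ be a standard two-sided BM in $\R^d$, and let $B=\Theta W$ for an invertible matrix $\Theta$. Let $\kappa_1,\dots,\kappa_d$ be invertible kernels of orders $\alpha_1,\dots,\alpha_d$, and let $t_*\in\{0,-\infty\}$. For $t\in[0,1]$ put
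\[
X^a_t=\int_{t_*}^t\big(\kappa_a(t-s)-\kappa_a(-s)\big)\,dB^a_s,
\qquad
X^{[l]}_t=\int_0^t\frac{(t-u)^{l-1}}{(l-1)!}\,X_u\,du .
\]
For $q\ge1$ and $D=dq$, let $Y_t\in\R^D$ consist of $X_t,X_t^{[1]},\dots,X_t^{[q-1]}$, grouped into $d$ blocks of length $q$.
\end{definition}

In the following examples $c>0$. A kernel that violates \eqref{eq:kernel} only at infinity is cut off smoothly beyond $t=1$. The convolution identities follow by taking Laplace transforms.
\begin{itemize}
\item Let $\kappa=t^\alpha/\Gamma(1+\alpha)$ and $\tilde\kappa=t^{-\alpha}/\Gamma(1-\alpha)$. For $t_*=-\infty$ this gives a multiple of fBM with Hurst index $\alpha+\frac12$ \cite{MVN}. For $t_*=0$ it gives the Riemann--Liouville process.
\item Let $\kappa=e^{-ct}t^\alpha/\Gamma(1+\alpha)$ and $\tilde\kappa=g+2cg^{(-1)}+c^2g^{(-2)}$, where $g=e^{-ct}t^{-\alpha}/\Gamma(1-\alpha)$. For $t_*=-\infty$ this gives the increments of a Mat\'ern process of smoothness $\alpha+\frac12$.
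\item Let $\kappa=\sum_{j\ge0}(-c)^jt^{\alpha+j}/\Gamma(1+\alpha+j)$ and $\tilde\kappa=t^{-\alpha}/\Gamma(1-\alpha)+ct^{1-\alpha}/\Gamma(2-\alpha)$. For $t_*=0$ this gives the Ornstein--Uhlenbeck process driven by the Riemann--Liouville process.
\end{itemize}
The setting of \cite{JFK} is the first example with $\alpha=0$, $\Theta=I$ and $q\le3$, because
\[
tH_{0,t}=W^{[1]}_t-\tfrac t2W_t,\qquad
t^2K_{0,t}=W^{[2]}_t-\tfrac t2W^{[1]}_t+\tfrac{t^2}{12}W_t .
\]

\paragraph{Generators for Markovian noise} Brownian trees go back to Gaines and Lyons \cite{GL}. They were made stateless in \cite{Li}, and exact between grid points in \cite{JFK}. A similar tree gives range sums of other independent variables \cite{Meng}. Dyadic expansions of general Gauss--Markov processes appear in \cite{TT}, and Chen relations for polynomial coefficients of BM of every degree appear in \cite{SSFM}.

\paragraph{Simulation of fractional noise} Circulant embedding \cite{DH} samples fBM exactly on a whole grid of $N$ points in $\cO(N\log N)$ operations. Adaptive bisection \cite{WW} and $\varepsilon$-strong simulation \cite{CDN} refine a path by conditioning on the values already drawn, which have to be stored. Truncated wavelet expansions \cite{MST}, compressed covariance matrices \cite{HHKS} and random Fourier features \cite{ZL} are fast, but approximate. Exact local sampling has been studied for spin systems \cite{AJ} and Gaussian Markov fields \cite{Fai}, where interactions have finite range.

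\paragraph{Techniques from earlier work} We use Alpert's multiwavelets \cite{Alp}, and decay estimates of the kind introduced in \cite{BCR}. The random rounding is Wilson's layered multishift coupler \cite{Wil}. Making an exact discrete decision from guaranteed approximations is the principle of the series method \cite{Dev} and of \cite{BPR}. Our bounds on unread Gaussians play the role of the record-breakers in \cite{CDN}, and they use the device of drawing an extremum before the individual variables, as in \cite{MTM}. The proof of Theorem \ref{thm:split} is a Gaussian analogue of linear combinations of unitaries \cite{CW}.

\subsection{Single-seed generators}

\subsubsection{Seeds and cost}

Like \cite{JFK}, we treat pseudo-random numbers as independent and neglect floating-point error. A seed is therefore a read-only \emph{table} of independent uniform variables, addressed by tuples of integers, as supplied by a counter-based generator \cite{Sal}. Variables declared independent below are read from disjoint parts of the table.

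A \emph{generator} is a deterministic program that reads the table and keeps nothing between calls. It may contain finitely many constants. Each register holds a real number or an integer. We charge one operation for a table read, an arithmetic operation, a comparison, or an evaluation of $\lfloor\cdot\rfloor$, $\exp$, $\log$ or $\cos$. We also charge one operation for evaluating any of a fixed finite number of the integrals $\kappa_a^{(-l)}$, $\tilde\kappa_a^{(-l)}$. For fBM and the Riemann--Liouville process these are powers, so they add nothing to the model.

Constants denoted by $C$ or hidden in $\cO(\cdot)$ depend only on the kernels, $\Theta$ and $q$.

\subsubsection{Queries}

Let $V_L=2^{-L}\mathbb Z\cap[0,1]$. A \emph{query} is a pair $(r,L)$ consisting of a time $r\in[0,1]$ and an integer level $L\ge0$. The corresponding tolerance is $\varepsilon=2^{-L}$. The \emph{cell} of the query is empty if $r\in V_L$. Otherwise it is the open interval between consecutive points of $V_L$ that contains $r$.

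\begin{definition}[Admissible strategy]
A strategy makes finitely many queries, each a measurable function of the earlier answers. It is \emph{admissible} if, whatever the answers, the time of one query never lies in the cell of another.
\end{definition}

For deterministic times and a common level, this is the hypothesis of \cite[Theorem 4.2]{JFK}. It is vacuous if every query has $r\in V_L$. A repeated query always receives the same answer, so repetitions can be ignored.

\section{Exact simulation of the tree coefficients}\label{sec:theory}

Throughout, $\gamma=\frac12-\max_a|\alpha_a|>0$. We enumerate pairs of positive integers by the bijection
\[
\pr(i,l)=\binom{i+l-1}{2}+i\le\tfrac12(i+l)^2 .
\]
It is increasing in each argument and can be inverted in $\cO(1)$ operations.

\subsection{The tree expansion}

Let $\phi$ be the column vector of the first $q$ orthonormal Legendre polynomials on $[0,1]$. Consider the functions that are polynomials of degree less than $q$ on each half of $[0,1]$ and are orthogonal to $\phi$. Let the column vector $\psi$ list an orthonormal basis of this $q$-dimensional space. Extend $\phi$ and $\psi$ by zero. For a dyadic interval $\lambda=[v,v+|\lambda|]$ put
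\[
\psi_\lambda(x)=|\lambda|^{-1/2}\psi\big((x-v)/|\lambda|\big).
\]
The \emph{level} of $\lambda$ is $-\log_2|\lambda|$.

The set $\Lambda$ of \emph{nodes} consists of the dyadic subintervals of $[0,1]$ and one extra symbol $*$, with $\psi_*=\phi$ and $|*|=1$. If $t_*=0$, let $\Lambda'=\Lambda$. If $t_*=-\infty$, let $\Lambda'$ also contain the dyadic subintervals of $(-\infty,0]$ of all lengths $2^j$, $j\in\mathbb Z$. In either case the components of $(\psi_\mu)_{\mu\in\Lambda'}$ form an orthonormal basis of $L^2(t_*,1)$ \cite{Alp}.

For a kernel $\kappa$ and a compactly supported piecewise polynomial $f$ with distributional derivative $df$, define
\[
\cK^+f(x)=\int\kappa(x-y)\,df(y),\qquad \cK^-f(x)=-\int\kappa(y-x)\,df(y).
\]
We write $\cK_a^\pm$ and $\tilde\cK_a^\pm$ for the operators of $\kappa_a$ and $\tilde\kappa_a$. The \emph{coefficient} $\xi_\lambda\in\R^D$ of a node has blocks
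\[
\xi^a_\lambda=|\lambda|^{-\alpha_a}\int_{t_*}^1\cK^-_a\psi_\lambda\,dB^a .
\]
Let $f_t$ be the column vector with entries $f_{t,l}(u)=\frac{(t-u)^l}{l!}\mathbf 1_{[0,t]}(u)$, $0\le l<q$. Let $c_\lambda(t)$ be the block diagonal matrix with blocks $|\lambda|^{\alpha_a}\int f_t\,\psi_\lambda^\top$. For $\lambda\neq*$ it vanishes unless $t$ is interior to $\lambda$, because $\psi_\lambda$ has $q$ vanishing moments.

\begin{lemma}[Tree expansion]\label{lem:expansion}
$Y$ has a continuous version, and almost surely
\[
Y_t=\sum_{\lambda\in\Lambda}c_\lambda(t)\,\xi_\lambda\qquad\text{for all }t\in[0,1].
\]
The series, summed level by level, converges uniformly.
\end{lemma}

The proof is in Appendix \ref{pf:expansion}. For BM the $\xi_\lambda$ are independent. In general they are correlated across the whole tree.

\subsection{Splitting off independent noise}

The next lemma says that the covariance of the coefficients has a factor $T$ such that both $T$ and a right inverse of $T$ are rapidly convergent sums of weighted matchings. It is proved in Appendix \ref{pf:matchings}.

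\begin{lemma}[Decomposition into matchings]\label{lem:matchings}
There are $D\times D$ matrices $T_{\lambda\mu},S_{\lambda\mu}$, indexed by $\Lambda\times\Lambda'$, with
\begin{equation}\label{eq:TS}
\sum_\mu T_{\lambda\mu}T_{\nu\mu}^\top=\Cov(\xi_\lambda,\xi_\nu),\qquad
\sum_\mu T_{\lambda\mu}S_{\nu\mu}^\top=\delta_{\lambda\nu}I .
\end{equation}
There are also partial injections $\tau_1,\tau_2,\dots$ from $\Lambda$ to $\Lambda'$, whose graphs partition $\Lambda\times\Lambda'$, and a constant $C_0$ such that
\begin{equation}\label{eq:decay}
\|T_{\lambda,\tau_e\lambda}\|+\|S_{\lambda,\tau_e\lambda}\|\le C_0\,e^{-q/2}\qquad(e=1,2,\dots).
\end{equation}
Each matrix, and each value of $\tau_e$ or $\tau_e^{-1}$, can be computed in $\cO(1)$ operations.
\end{lemma}

The right inverse lets us subtract a multiple of the identity from the covariance without taking the square root of an infinite matrix. From now on, a term in which a partial map is undefined is omitted.

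\begin{theorem}[Shared and independent parts]\label{thm:split}
There are $\sigma>0$, a countable set $\cX$ of addresses, partial injections $\pi_k$ from $\Lambda$ to $\cX$, and matrices with $\|A_{\lambda,k}\|\le Ck^{-q/8}$, such that the following holds. If $(G_x)_{x\in\cX}$ are independent standard Gaussians in $\R^D$, then
\begin{equation}\label{eq:m}
m_\lambda=\sum_{k\ge1}A_{\lambda,k}\,G_{\pi_k(\lambda)}
\quad\text{satisfies}\quad
\Cov(m_\lambda,m_\nu)=\Cov(\xi_\lambda,\xi_\nu)-\sigma^2\delta_{\lambda\nu}I .
\end{equation}
Each $A_{\lambda,k}$, and each value of $\pi_k$ or $\pi_k^{-1}$, can be computed in $\cO(1)$ operations. Here we assume $q>8$.
\end{theorem}

\begin{proof}
Let $p_e=p_1e^{-q/2}$ with $\sum_ep_e=1$, and set $\sigma=p_1/(2C_0)$. Put $Q_{\lambda,e}=\sigma S_{\lambda,\tau_e\lambda}/p_e$, or $Q_{\lambda,e}=0$ if $\tau_e\lambda$ is undefined. Then $\|Q_{\lambda,e}\|\le\frac12$, so $I-Q_{\lambda,e}Q_{\lambda,e}^\top$ has a Cholesky factor $Q'_{\lambda,e}$. Take independent standard Gaussians $G_{\mu,e}$ for $\mu\in\Lambda'$ and $G'_{\lambda,e}$ for $\lambda\in\Lambda$. Their indices form $\cX$. Define
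\[
Z_\mu=\sum_e\sqrt{p_e}\,G_{\mu,e},\qquad
N_\lambda=\sum_e\sqrt{p_e}\,\big(Q_{\lambda,e}G_{\tau_e\lambda,e}+Q'_{\lambda,e}G'_{\lambda,e}\big).
\]
The $Z_\mu$ are independent standard Gaussians. So are the $N_\lambda$, because each $\tau_e$ is injective. Each pair $(\lambda,\mu)$ lies in the graph of exactly one $\tau_e$, so $\Cov(N_\lambda,Z_\mu)=\sigma S_{\lambda\mu}$. Now put
\[
m_\lambda=\sum_\mu T_{\lambda\mu}Z_\mu-\sigma N_\lambda .
\]
By \eqref{eq:TS}, each of the two cross terms in $\Cov(m_\lambda,m_\nu)$ equals $-\sigma^2\delta_{\lambda\nu}I$. The other two terms are $\Cov(\xi_\lambda,\xi_\nu)$ and $\sigma^2\delta_{\lambda\nu}I$. This gives the stated covariance.

When expanded, $m_\lambda$ has terms of three kinds:
\[
\sqrt{p_{e'}}\,T_{\lambda,\tau_e\lambda}G_{\tau_e\lambda,e'},\qquad
-\sigma\sqrt{p_e}\,Q_{\lambda,e}G_{\tau_e\lambda,e},\qquad
-\sigma\sqrt{p_e}\,Q'_{\lambda,e}G'_{\lambda,e}.
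\]
Number them by $k=3\,\pr(e,e')$, $k=3e-1$ and $k=3e-2$ respectively. For fixed $k$, the address is an injective function of $\lambda$. The coefficient has norm at most $C(e+e')^{-q/4}$ in the first case and $Ce^{-q/4}$ in the others. Each of these is at most $Ck^{-q/8}$.
\end{proof}

We add to $\cX$ one new address $\pi_0(\lambda)$ for each node, and put $A_{\lambda,0}=\sigma I$. These addresses do not occur in \eqref{eq:m}.

\subsection{Gaussians with certified bounds}

To truncate \eqref{eq:m} with a guaranteed error, a node needs bounds on infinitely many Gaussians. Each of these is shared with infinitely many other nodes, which need bounds of their own. We let each such node supply a part of the randomness in $G_x$, in such a way that any one part caps $|G_x|$.

Identify a positive integer $i$ with a triple $(k,s,b)$, where $k,s\ge0$ and $b\in\{0,1,2\}$, through $i=3\,\pr(k+1,s+1)-b$. Then
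\begin{equation}\label{eq:index}
s\le\min(i,\sqrt{2i}),\qquad i\le C(1+k+s)^2 .
\end{equation}
If $x=\pi_k(\lambda)$, the \emph{$i$-th owner} $\nu_i(x)$ of $x$ is
\begin{itemize}
\item the ancestor of $\lambda$ that lies $s$ levels up, if $b=0$;
\item the leftmost descendant of $\lambda$ that lies $s$ levels down, if $b=1$;
\item the rightmost descendant of $\lambda$ that lies $s$ levels down, if $b=2$.
\end{itemize}
For $s=0$ the owner is $\lambda$ itself. The node $*$ has no ancestors or descendants. If $x$ is not in the range of $\pi_k$, or the required node does not exist, then $\nu_i(x)$ is undefined.

We say that nonnegative variables $\zeta$ have \emph{exponential tails} if $\E\exp(\zeta/C)\le C$ for a common constant $C$.

\begin{theorem}[Certified Gaussians]\label{thm:cert}
From the table one can define three families $(G_x)_{x\in\cX}$, $(g(x))_{x\in\cX}$ and $(M_\nu)_{\nu\in\Lambda}$, each of them i.i.d., with the following properties.
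\begin{enumerate}
\item $G_x$ is a standard Gaussian in $\R^D$. The variables $g(x)\ge1$ and $M_\nu\ge1$ have exponential tails.
\item $M_\nu$ is computed in $\cO(1)$ operations, and $G_x$ in $\cO(g(x)^{1/2})$ operations, using $\cO(1)$ registers.
\item $|G_x|_\infty\le3i+M_{\nu_i(x)}$ whenever $\nu_i(x)$ is defined.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat one coordinate. For $D$ coordinates, use independent copies and take the largest $M_\nu$ and the largest $g(x)$.

\emph{Step 1: the variables of an owner.} Give each node $\nu$ the slots $(i,u)$ with $i\ge1$ and $0\le u<2^i$. Slot $(i,u)$ has weight $4^{-i}$, so the weights sum to one. Draw a slot $\omega_\nu$ with these probabilities, and independent standard exponentials $E_\nu$ and $E'_{\nu,i,u}$. Put
\[
E_{\nu,i,u}=4^{-i}E_\nu+E'_{\nu,i,u}\,\mathbf 1\{(i,u)\ne\omega_\nu\}.
\]
These are independent standard exponentials. To see this, consider independent exponential clocks whose rates are the weights. The first ring occurs at a standard exponential time. Its slot is independent of that time and has law given by the weights. The residual times of the other clocks are independent exponentials with their original rates. This is exactly the law of $(4^iE_{\nu,i,u})_{i,u}$.

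It follows that the variables $g_{\nu,i,u}=\lceil-\log_2(1-\exp(-E_{\nu,i,u}))\rceil$ are independent and geometric, taking the value $l\ge1$ with probability $2^{-l}$. Set $M_\nu=2+\max(0,-\log_2E_\nu)$. Since $1-\exp(-z)\ge\frac12\min(z,1)$ and $E_{\nu,i,u}\ge4^{-i}E_\nu$, we have
\begin{equation}\label{eq:cap}
g_{\nu,i,u}\le2i+M_\nu .
\end{equation}

\emph{Step 2: combining the owners.} Suppose that $\nu_i(x)$ is defined, with $x=\pi_k(\lambda)$. If $b=0$, let $u_i(x)\in\{0,\dots,2^s-1\}$ be the position of $\lambda$ among the descendants of $\nu_i(x)$ at its level. Otherwise let $u_i(x)=0$. For each $i$ the map $x\mapsto(\nu_i(x),u_i(x))$ is injective. Put $g_i(x)=g_{\nu_i(x),i,u_i(x)}$, and use a separate independent geometric variable when the owner is undefined. Then the $g_i(x)$ are independent over all pairs $(i,x)$. Define
\[
g(x)=\min_{i\ge1}\pr\big(i,g_i(x)\big).
\]
This variable is again geometric. Indeed, split a sequence of fair coins into subsequences, the $i$-th occupying the positions $\pr(i,1),\pr(i,2),\dots$. If $g_i(x)$ is the index of the first head within the $i$-th subsequence, then $g(x)$ is the position of the first head overall.

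To compute $g(x)$, examine $i=1,2,\dots$ until $\pr(i,1)=i(i+1)/2$ exceeds the running minimum. The minimising $i$ has $\pr(i,1)\le g(x)$, so this takes $\cO(g(x)^{1/2})$ steps.

\emph{Step 3: the Gaussian.} Take new uniforms $U'_x,U''_x$. Then $U_x=2^{-g(x)}(1+U'_x)$ is uniform on $(0,1)$. By the Box--Muller formula, the variables $G_x=\sqrt{-2\log U_x}\,\cos(2\pi U''_x)$ are independent standard Gaussians. For every $i$,
\[
G_x^2\le2g(x)\le2\,\pr(i,g_i(x))\le(i+g_i(x))^2 .
\]
Together with \eqref{eq:cap}, this proves the third property.
\end{proof}

\subsection{Rounding with Gaussian error}

Let $\ell$ be the length of a $\cN(0,\sigma^2I_3)$ vector, and let $U$ be an independent uniform variable. Following \cite{Wil}, define the nondecreasing step function
\[
\rd(z)=2\ell\Big(\Big\lfloor\frac z{2\ell}+U\Big\rfloor+\frac12-U\Big).
\]
A \emph{quantiser} on $\R^D$ applies independent copies of this map to the coordinates.

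\begin{lemma}[Rounding error]\label{lem:round}
For fixed $z\in\R^D$, the error $\epsilon=\rd(z)-z$ has law $\cN(0,\sigma^2I)$. Given $\epsilon$, the probability that some coordinate of $z$ is within $\delta$ of a jump of its step function is at most $C\delta(1+|\epsilon|)$.
\end{lemma}

\begin{proof}
Consider one coordinate. The ratio $\epsilon/\ell$ is uniform on $[-1,1]$ and independent of $\ell$. A coordinate of a uniform point on the unit sphere in $\R^3$ is also uniform on $[-1,1]$. Thus $(\epsilon,\ell)$ has the law of the first coordinate and the length of a $\cN(0,\sigma^2I_3)$ vector. In particular, $\ell^2-\epsilon^2$ is exponential with mean $2\sigma^2$ and independent of $\epsilon$.

The nearest jump is at distance $\ell-|\epsilon|$ from $z$. This distance is at most $\delta$ exactly when $\ell^2-\epsilon^2\le\delta^2+2\delta|\epsilon|$. The bound follows for $\delta\le1$, and is trivial for $\delta>1$.
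\end{proof}

\subsection{Interpolation between dyadic points}

Let $(r,L)$ be a query with $r\notin V_L$. For $j\ge L$, let $\lambda_j$ be the node of level $j$ with left endpoint $2^{-j}\lfloor2^jr\rfloor$, and let $\theta_j=2^jr-\lfloor2^jr\rfloor$. The part of Lemma \ref{lem:expansion} that lies inside the cell is $\sum_{j\ge L}c_{\lambda_j}(r)\xi_{\lambda_j}$. We will round this whole sum at once, using the independent part of one dominant coefficient.

\begin{lemma}[The pivot]\label{lem:pivot}
There is a least $J\ge L$ with $\theta_J\in[\frac14,\frac34]$, and it can be computed in $\cO(1)$ operations. For $L\le j<J$, the node $\lambda_J$ is a leftmost or rightmost descendant of $\lambda_j$. The matrix $c_{\lambda_J}(r)$ is invertible, and
\[
R_j=c_{\lambda_J}(r)^{-1}c_{\lambda_j}(r)\quad\text{satisfies}\quad\|R_j\|\le C\,2^{-\gamma|j-J|}\qquad(j\ge L).
\]
\end{lemma}

The proof is in Appendix \ref{pf:pivot}. We call $\lambda_J$ the \emph{pivot} of the query, and define
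\begin{equation}\label{eq:z}
z(r,L)=m_{\lambda_J}+\sum_{j\ge L,\ j\ne J}R_j\big(m_{\lambda_j}+\sigma G_{\pi_0(\lambda_j)}\big).
\end{equation}

\section{Implementation}\label{sec:impl}

From now on we assume $q\ge112$. This loses no generality, since unwanted integrals can be discarded. The Gaussians in \eqref{eq:m} and \eqref{eq:z} are those of Theorem \ref{thm:cert}.

\subsection{Rounding an infinite series}

A series $z=\sum_{i\ge1}a_iG_{x_i}$, some of whose terms may be absent, is \emph{anchored} at a node $\nu$ if every term present satisfies
\[
\|a_i\|\le Ci^{-7},\qquad\nu_i(x_i)=\nu,
\]
and $(a_i,x_i)$ can be computed from $i$ in $\cO(1)$ operations. For an absent term we put $g(x_i)=1$.

The series $m_\lambda$ is anchored at $\lambda$, once its $k$-th term is given the index $(k,0,0)$. The series $z(r,L)$ is anchored at the pivot. Its terms are $R_jA_{\lambda_j,k}G_{\pi_k(\lambda_j)}$, for $j\ge L$ and $k\ge0$ with $(j,k)\neq(J,0)$. Give such a term the index $(k,s,b)$ with $s=|j-J|$. Take $b=0$ if $j\ge J$, and otherwise take $b=1$ or $b=2$ according to Lemma \ref{lem:pivot}. The owner is then $\lambda_J$. In both cases \eqref{eq:index} bounds the coefficient by
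\[
C\,2^{-\gamma s}(1+k)^{-14}\le C(1+k+s)^{-14}\le Ci^{-7}.
\]
By Theorem \ref{thm:cert}, all these series converge absolutely, and there is a constant $C_1$ with
\begin{equation}\label{eq:tail}
\Big|\sum_{i'>i}a_{i'}G_{x_{i'}}\Big|_\infty\le C_1M_\nu\,i^{-5}.
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{round\_series}}\label{alg:round}
\begin{algorithmic}
\State \textbf{Input:} a series $\sum_ia_iG_{x_i}$ anchored at $\nu$, and a quantiser $\rd$.
\State $w\gets0$
\For{$i=1,2,\dots$}
  \State $w\gets w+a_iG_{x_i}$, \quad $\delta\gets C_1M_\nu i^{-5}$
  \If{$\rd(w-\delta\mathbf 1)=\rd(w+\delta\mathbf 1)$} \Comment{$\mathbf 1=(1,\dots,1)^\top$}
    \State \Return $\rd(w)$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Exact rounding]\label{lem:series}
Fix all table entries except those of the quantiser. Let $z$ be a series anchored at $\nu$, which may depend on the fixed entries. Then Algorithm \ref{alg:round} almost surely halts and returns $\rd(z)$. Given $\epsilon=\rd(z)-z$, its expected cost is at most
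\[
C\Big(M_\nu+|\epsilon|^2+\sum_{i\ge1}i^{-5/3}g(x_i)\Big).
\]
\end{lemma}

\begin{proof}
If the test succeeds, then \eqref{eq:tail} and monotonicity give $\rd(w)=\rd(z)$. If it fails, then some coordinate of $z$ is within $2\delta$ of a jump. By Lemma \ref{lem:round}, the conditional probability of reaching step $i$ is at most
\[
\min\big(1,\ CM_\nu(1+|\epsilon|)\,i^{-5}\big)\le C\,M_\nu^{1/3}(1+|\epsilon|)^{1/3}\,i^{-5/3}.
\]
This tends to zero, so the algorithm halts. Step $i$ costs $\cO(g(x_i)^{1/2})$. The inequality of arithmetic and geometric means with weights $\frac13,\frac16,\frac12$ gives
\[
M_\nu^{1/3}(1+|\epsilon|)^{1/3}g(x_i)^{1/2}\le M_\nu+(1+|\epsilon|)^2+g(x_i).
\]
Summing over $i$ proves the bound.
\end{proof}

\subsection{The main loop}

Attach two independent quantisers $\rd_\lambda$ and $\rd'_\lambda$ to every node. For a query $(r,L)$, let $P(r,L)$ consist of $*$ and the nodes of level less than $L$ that have $r$ in their interior. This set has at most $L+1$ elements.

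\begin{algorithm}[H]
\caption{Evaluation of the path and its integrals}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} a query $(r,L)$ and the seed.
\State $y\gets0$
\For{$\lambda\in P(r,L)$}
  \State $\hat\xi_\lambda\gets\texttt{round\_series}(m_\lambda,\rd_\lambda)$
  \State $y\gets y+c_\lambda(r)\,\hat\xi_\lambda$
\EndFor
\If{$r\notin V_L$}
  \State $\eta(r,L)\gets c_{\lambda_J}(r)\cdot\texttt{round\_series}\big(z(r,L),\rd'_{\lambda_L}\big)$
  \State $y\gets y+\eta(r,L)$
\EndIf
\State \Return $y$
\end{algorithmic}
\end{algorithm}

\subsection{Exactness and cost}

\begin{theorem}[Distributional correctness without the Markov property]\label{thm:main}
Let $Y$ be as in Definition \ref{def:process}, with any number of time integrals. Algorithm \ref{alg:main} uses $\cO(1)$ registers and has the following properties.
\begin{enumerate}
\item[(i)] Under any admissible strategy it almost surely answers every query. The queries and answers have the same joint law as if each query $(r,L)$ were answered by $Y_r$.
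\item[(ii)] For every fixed query $(r,L)$, the expected number of operations is at most $C(L+1)$.
\item[(iii)] The same bound holds for a query of given level $L$ whose time is chosen by an admissible strategy, provided that this time always lies in $V_L$ or at distance at least $2^{-2^L}$ from $V_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both algorithms keep only running sums and counters, which gives the memory bound.

\emph{Termination.} By Lemma \ref{lem:series}, almost surely each of the countably many values $\hat\xi_\lambda=\rd_\lambda(m_\lambda)$ is computed in finite time. Two intersecting cells are nested, and then the time belonging to the smaller lies in the larger. So the cells of an admissible strategy are disjoint. Consequently, the event that a given query has the interior of $\lambda$ as its cell is determined without using $\rd'_\lambda$. So is the time of the query on that event. Lemma \ref{lem:series} therefore applies to the last call in Algorithm \ref{alg:main} as well.

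\emph{The law of the coefficients.} By Lemma \ref{lem:round}, the errors $\epsilon_\lambda=\hat\xi_\lambda-m_\lambda$ are independent $\cN(0,\sigma^2I)$ vectors, independent of $(G_x)$. By Theorem \ref{thm:split}, the family $(\hat\xi_\lambda)$ is centred Gaussian with the covariance of $(\xi_\lambda)$. Hence, by Lemma \ref{lem:expansion}, the continuous process
\[
\hat Y_t=\sum_\lambda c_\lambda(t)\,\hat\xi_\lambda
\]
has the law of $Y$. If $r\in V_L$, the algorithm returns $\hat Y_r$. Otherwise it returns $\hat Y_r$ with the remainder $\hat\eta(r,L)=\sum_{j\ge L}c_{\lambda_j}(r)\hat\xi_{\lambda_j}$ replaced by $\eta(r,L)$.

\emph{The law of a remainder.} For this step and the next, condition on the whole family $(m_\lambda)$. The \emph{blocks} $(\rd_\lambda,\rd'_\lambda,G_{\pi_0(\lambda)})$, $\lambda\in\Lambda$, remain independent. Say that a node lies inside a cell if it is a dyadic subinterval of the closure of that cell. Both $\eta(r,L)$ and $\hat\eta(r,L)$ are jointly measurable functions of $r$ and of the blocks inside the cell. By \eqref{eq:z},
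\[
\eta(r,L)=\sum_{j\ge L}c_{\lambda_j}(r)\,m_{\lambda_j}
+\sigma\sum_{j\ge L,\ j\ne J}c_{\lambda_j}(r)\,G_{\pi_0(\lambda_j)}
+c_{\lambda_J}(r)\,\epsilon',
\]
where the rounding error $\epsilon'$ is $\cN(0,\sigma^2I)$ and independent of $(G_x)$. So for every $r$, both remainders have the law
\begin{equation}\label{eq:remainder}
\cN\Big(\sum_{j\ge L}c_{\lambda_j}(r)\,m_{\lambda_j},\ \ \sigma^2\sum_{j\ge L}c_{\lambda_j}(r)\,c_{\lambda_j}(r)^\top\Big).
\end{equation}

\emph{Adaptive queries.} Run the strategy in two experiments, one against the algorithm and one against $\hat Y$. In each, keep a transcript that records, for every query, the values $\hat\xi_\lambda$ for $\lambda\in P(r,L)$ and the remainder. The transcript determines the answers, and hence the next query. Call a node \emph{used} if it belongs to $P(r,L)$, or lies inside the cell, for some query already made.

We show by induction that the two transcripts have the same law, and that given the transcript, the blocks of unused nodes are independent with their original laws. Let $(r,L)$ be the next query.
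\begin{itemize}
\item No node of $P(r,L)$ lies inside an earlier cell, since $r$ would then lie in that cell. So each such node is either unused or has its value $\hat\xi_\lambda$ in the transcript.
\item Every node inside the new cell is unused. It is not inside an earlier cell, because cells are disjoint. It is not in an earlier set $P(r',L')$, because $r'$ would then lie in the new cell.
\end{itemize}
The new entries of the transcript are thus obtained from a set of unused blocks determined by the old transcript. Conditionally they are independent. Each new $\hat\xi_\lambda$ has law $\cN(m_\lambda,\sigma^2I)$, and the remainder has law \eqref{eq:remainder}, in both experiments. The other unused blocks keep their joint law. This completes the induction. Integrating over $(m_\lambda)$ proves (i).

\emph{Cost of the loop.} We prove (ii) and (iii) together. Suppose that each of $N$ random sums has at most $n$ independent summands with exponential tails. Bounding the maximum of their exponentials by the sum, and applying Jensen's inequality, gives
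\begin{equation}\label{eq:max}
\E[\text{largest sum}]\le C(n+\log N).
\end{equation}
Earlier answers depend on $\rd_\lambda$ only through $\epsilon_\lambda$. The event $\{\lambda\in P(r,L)\}$ is therefore determined by the variables that are conditioned on in Lemma \ref{lem:series}. So the expected cost of the loop is at most
\[
C\,\E\sum_{\lambda\in P(r,L)}\Big(M_\lambda+|\epsilon_\lambda|^2+\sum_ii^{-5/3}g\big(x_i(\lambda)\big)\Big),
\]
where $x_i(\lambda)$ is the address of the $i$-th term of $m_\lambda$. The set $P(r,L)$ is contained in one of at most $2^L$ fixed branches with $L+1$ nodes each. Apply \eqref{eq:max} separately to $(M_\lambda)$, to $(|\epsilon_\lambda|^2)$ and, for each $i$, to $(g(x_i(\lambda)))$. The last family is independent because each $\pi_k$ is injective. Since $\sum_ii^{-5/3}<\infty$, the total is at most $C(L+1)$.

\emph{Cost of the remainder.} In case (ii) the pivot is fixed. In case (iii) we have $J-L\le2^L$, and the pivot shares an endpoint with the cell. In both cases it belongs to a fixed set of at most $3\cdot4^L$ nodes. The address $x_i$ with index $(k,s,b)$ then belongs to a fixed set of at most $3\cdot4^L2^s$ addresses. By \eqref{eq:max} with $n=1$, and by \eqref{eq:index},
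\[
\E M_{\lambda_J}\le C(L+1),\qquad\E g(x_i)\le C(L+\sqrt i),
\]
where the variables are taken to be zero if $r\in V_L$. Also $\E|\epsilon'|^2\le D\sigma^2$. Since $\sum_ii^{-5/3}\sqrt i<\infty$, Lemma \ref{lem:series} again gives the bound $C(L+1)$.
\end{proof}

\begin{remark}[The Brownian case]
If $X=B$, the $\xi_\lambda$ are independent, and a remainder is a centred Gaussian whose covariance consists of integrals of piecewise polynomials. Both can be drawn directly, for any $q$, so the cost is $\cO(L+1)$ in the worst case. For $q\le3$ and a suitable choice of $\psi$, this is the algorithm of \cite{JFK}. The transcript argument applies unchanged, so their algorithm also satisfies (i).
\end{remark}

\subsection{Limits of single-seed generation}

It is observed in \cite{JFK} that their algorithm fails when two times share a cell. We show that some restriction on real times is needed by every generator. We also show that their linear form of the output cannot be kept for fractional noise.

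\begin{proposition}\label{prop:limits}
Let $X$ be a standard one-dimensional fBM with Hurst index $h\in(0,1)$.
\begin{enumerate}
\item[(a)] No generator that halts almost surely on each input $t\in[0,1]$ has outputs satisfying $(y_s,y_t)\overset d=(X_s,X_t)$ for all $s,t$.
\item[(b)] Let $h\ne\frac12$. Suppose that each $y_t$ is a finite linear combination, with deterministic coefficients depending on $t$, of one sequence of independent Gaussians. Then $(y_s,y_t)\overset d=(X_s,X_t)$ fails for some $s\in(0,\frac14)$ and $t\in(\frac12,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Fubini's theorem, for almost every table the program halts for almost every $t$. Fix such a table. Group these inputs by the outcomes of all comparisons and integer parts, and by the addresses read. This gives countably many Borel sets $E$. On each of them, $y$ agrees with a function that is analytic on a neighbourhood of $E$. By continuity of translation in $L^1$, the measure of $\{t\in E:t+\delta\notin E\}$ tends to zero with $\delta$. As $h<1$, it follows that $(y_{t+\delta}-y_t)/\delta^h\to0$ in Lebesgue measure on $[0,\frac12]$. Averaging over the table gives
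\[
\int_0^{1/2}\PP\big(|y_{t+\delta}-y_t|>\delta^h\big)\,dt\longrightarrow0 .
\]
For $X$ this integral is a positive constant.

(b) There are only countably many finite sets of indices, so infinitely many $s\in(0,\frac14)$ use the same Gaussians. Hence $\sum_jw_jy_{s_j}=0$ for some $s_1<\dots<s_N$ and nonzero $w_j$. If all the covariances were correct, we would have
\[
\sum_jw_j\big(s_j^{2h}+t^{2h}-(t-s_j)^{2h}\big)=0
\]
for $t\in(\frac12,1)$, and by analyticity for all $t>s_N$. But the second derivative of the left side is unbounded as $t\downarrow s_N$, since $2h\in(0,2)\setminus\{1\}$.
\end{proof}

\section{Application to adaptive solvers}\label{sec:app}

A solver that stores time as a binary number only ever visits dyadic times. In that case admissibility is automatic, however close together its accepted and rejected steps end.

\begin{corollary}
Suppose that one or more solvers share a seed and make at most $N$ queries in total, at adaptively chosen times in $V_L$. Their outputs have the same joint law as if they were driven by one true path of $Y$. The expected cost of generating the noise is at most $CN(L+1)$, and the generated values do not change if $L$ is later increased.
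\end{corollary}

\begin{proof}
All cells are empty, so parts (i) and (iii) of Theorem \ref{thm:main} apply. The answer at $r$ is $\hat Y_r$, which does not depend on $L$.
\end{proof}

\paragraph{Rough volatility} The rough Bergomi model \cite{BFG} is driven by a BM $B^1$ and a multiple of $\int_0^t(t-s)^{h-1/2}\,dB^2_s$, where $B^1$ and $B^2$ have correlation $\varrho$. For $|\varrho|<1$ this is Definition \ref{def:process} with $d=2$, $t_*=0$ and $(\alpha_1,\alpha_2)=(0,h-\frac12)$. So coarse and fine adaptive discretisations of the model can be coupled through exact noise by sharing one seed.

\section{Discussion and open directions}

Outside the Brownian case, our cost bound holds in expectation. We do not know whether a nonlinear generator can achieve it in the worst case. The constants are far from practical. In particular, the requirement $q\ge112$ comes from flattening pairs of indices three times, and a direct treatment of the multi-indices should reduce it.

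The independent part in Theorem \ref{thm:split} requires $\Theta$ to be invertible. Generating a fractional process together with the very BM that drives it, which is the case $|\varrho|=1$ above, is not covered. Nor do we generate space-space L\'evy areas. On the other hand, the sampling of the coefficients uses only Lemma \ref{lem:matchings}, which suggests looking for the same structure in Gaussian fields with a multidimensional parameter.

\appendix

\section{Proofs of results from Section \ref{sec:theory}}\label{sec:proofs}

\subsection{Properties of the Volterra operators}

\begin{lemma}\label{lem:ops}
Let $\kappa$ be a kernel of order $\beta$. Let $f,g$ be compactly supported piecewise polynomials of degree less than $q$.
\begin{enumerate}
\item[(a)] If $f$ vanishes outside an interval of length $h$, then $\|\cK^\pm f\|_{L^2(\R)}\le Ch^{\beta+1/2}\|df\|_{\mathrm{TV}}$.
\item[(b)] We have $\langle\cK^-f,g\rangle=\langle f,\cK^+g\rangle$. This number is an explicit linear combination of the values $\kappa^{(-l)}(v-v')$, where $1\le l<2q$ and $v,v'$ are breakpoints of $f,g$.
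\item[(c)] If $\kappa$ is invertible and $f,g$ vanish outside $[0,1]$, then $\cK^-f\cdot\tilde\cK^+g$ vanishes outside $[0,1]$, and its integral is $\langle f,g\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By reflection it suffices to treat $\cK^+$. Within distance $h$ of the interval, Minkowski's inequality bounds the $L^2$ norm by $\|\kappa\|_{L^2(0,2h)}\|df\|_{\mathrm{TV}}$. Outside the interval, integration by parts gives
\begin{equation}\label{eq:far}
\cK^+f(x)=\int\kappa'(x-y)f(y)\,dy .
\end{equation}
At distance $\rho\ge h$ this is at most $Ch\rho^{\beta-1}\|df\|_{\mathrm{TV}}$ in absolute value. Both contributions have the stated order, since $|\beta|<\frac12$.

(b) By Fubini's theorem, both sides equal $-\iint\kappa^{(-1)}(y-z)\,df(y)\,dg(z)$. Write $g$ as a linear combination of truncated powers $(x-v')_+^l/l!$ with $0\le l<q$. Then $\cK^+g$ is the same combination of the functions $\kappa^{(-l)}(x-v')$. Repeated integration by parts on each piece of $f$ gives the stated form.

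(c) The first factor vanishes for $x>1$, and the second for $x<0$. Since $|\kappa|*|\tilde\kappa|$ is bounded on $[0,1]$, Fubini's theorem shows that the integral equals
\[
-\iint(\kappa*\tilde\kappa)(y-z)\,df(y)\,dg(z)=-\iint(y-z)_+\,df(y)\,dg(z)=\langle f,g\rangle.\qedhere
\]
\end{proof}

\subsection{Proof of the tree expansion}\label{pf:expansion}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
Write $X^a(f)=\int_{t_*}^1\cK_a^-f\,dB^a$, so that $X^a_t=X^a(\mathbf 1_{[0,t]})$. By Lemma \ref{lem:ops}(a), $\|X^a_t-X^a_s\|_{L^2}\le C|t-s|^{\alpha_a+1/2}$. The Gaussian process $X$ therefore has a continuous version. For $l\ge1$ we have $f_{t,l}=\int_0^t\frac{(t-u)^{l-1}}{(l-1)!}\mathbf 1_{[0,u]}\,du$. By the stochastic Fubini theorem, the $a$-th block of $Y_t$ is $X^a(f_t)$.

Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $q$ on each node of level $j$. The sum over $*$ and all levels less than $j$ has $a$-th block $X^a(\Pi_jf_t)$. The difference $f_t-\Pi_jf_t$ is supported on one node of level $j$. Its total variation is at most $C$, by equivalence of norms on polynomials of bounded degree. Lemma \ref{lem:ops}(a) bounds the $L^2$ error by $C2^{-\gamma j}$. So the expansion holds for each fixed $t$.

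The same lemma shows that the $\xi_\lambda$ have uniformly bounded variances. By the Borel--Cantelli lemma, the largest $|\xi_\lambda|$ at level $j$ is almost surely at most $j$ for all large $j$. For each $t$ at most one node per level contributes, and $\|c_\lambda(t)\|\le C|\lambda|^\gamma$. The series thus converges uniformly. Both sides are continuous, so they agree for all $t$.
\end{proof}

\subsection{Proof of the decomposition into matchings}\label{pf:matchings}

\begin{proof}[Proof of Lemma \ref{lem:matchings}]
Define the $(a,a')$ blocks of $T_{\lambda\mu}$ and $S_{\lambda\mu}$ to be, respectively,
\[
\Theta_{aa'}\,|\lambda|^{-\alpha_a}\int(\cK_a^-\psi_\lambda)\,\psi_\mu^\top
\qquad\text{and}\qquad
(\Theta^{-1})_{a'a}\,|\lambda|^{\alpha_a}\int(\tilde\cK_a^+\psi_\lambda)\,\psi_\mu^\top .
\]
They can be computed in $\cO(1)$ operations by Lemma \ref{lem:ops}(b). The first identity in \eqref{eq:TS} is Parseval's identity in $L^2(t_*,1)$. In the $(a,a'')$ block of the second, the sum over $a'$ produces $\delta_{aa''}$. Parseval's identity and Lemma \ref{lem:ops}(c) then give $(|\nu|/|\lambda|)^{\alpha_a}\int\psi_\lambda\psi_\nu^\top=\delta_{\lambda\nu}I$.

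\emph{Step 1: types.} Regard $*$ as occupying $[0,1]$. We give each pair $(\lambda,\mu)\in\Lambda\times\Lambda'$ a \emph{type} $(s,k)$, consisting of two nonnegative integers.
\begin{itemize}
\item The pair $(*,*)$ has type $(0,0)$.
\item If $\lambda=*$ and $\mu=[-(k+1)2^s,-k2^s]$ with $s\ge1$, the pair has type $(s,k)$. We call it \emph{exceptional}.
\item In every other pair, call the shorter member \emph{fine} and the other \emph{coarse}. In a tie $\mu$ is fine, unless $\mu=*$. The fine member is then never $*$. Let $2^s$ be the ratio of the lengths. Let $k$ be the distance from the fine member to the set of endpoints and midpoint of the coarse member, in units of the fine length.
\end{itemize}
We will show that for a kernel of order $\beta$ with $|\beta|\le\frac12-\gamma$, and for either sign,
\begin{equation}\label{eq:entry}
|\lambda|^{-\beta}\,\Big\|\int(\cK^\pm\psi_\lambda)\,\psi_\mu^\top\Big\|\le C\,2^{-\gamma s}(1+k)^{-q}.
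\end{equation}
For $(*,*)$ there is nothing to prove.

\emph{Step 2: pointwise bounds.} Let $\beta_\pm=\max(\pm\beta,0)$. Let $g$ be a component of $\phi$ or $\psi$, let $F=\cK^\pm g$, and let $\rho(x)$ be the distance from $x$ to $\{0,\frac12,1\}$. We claim that
\begin{equation}\label{eq:F}
|F^{(l)}(x)|\le C\rho(x)^{-\beta_--l}\qquad(0\le l\le q).
\end{equation}
The function $F$ is a linear combination of the functions $\kappa^{(-j)}(\pm(x-v))$, with $0\le j<q$ and $v\in\{0,\frac12,1\}$. If $\rho\le1$, then $\rho\le|x-v|\le2$, and \eqref{eq:F} follows from \eqref{eq:kernel}. If $\rho\ge1$, then \eqref{eq:far} gives the stronger bound $C\rho^{\beta-1-l}$.

If $g$ is a component of $\psi$, we may subtract from $\kappa'$ in \eqref{eq:far} its Taylor polynomial of degree $q-1$. This gives
\begin{equation}\label{eq:Ffar}
|F(x)|\le C\rho(x)^{-q}\qquad(\rho(x)\ge1).
\end{equation}
The rescaled kernels $h^{-\beta}\kappa(h\,\cdot)$ satisfy \eqref{eq:kernel} with the same constants for all $h>0$. So \eqref{eq:F} and \eqref{eq:Ffar} hold uniformly for them.

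\emph{Step 3: pairs that are not exceptional.} By Lemma \ref{lem:ops}(b), we may let the operator act on the coarse member. Let $h$ be its length, and map it affinely onto $[0,1]$. The fine member becomes an interval $\nu$ of length $2^{-s}$. The entries to be bounded become components of $h^\beta\int F\psi_\nu$, where $F$ is formed with the rescaled kernel. If $k\ge1$, the vanishing moments of $\psi_\nu$ and \eqref{eq:F} with $l=q$ give
\[
\Big|\int F\psi_\nu\Big|\le C\,2^{-s/2}\,2^{-sq}\,(k2^{-s})^{-\beta_--q}\le C\,2^{-s(1/2-\beta_-)}k^{-q}.
\]
If $k=0$, then \eqref{eq:F} with $l=0$ gives
\[
\Big|\int F\psi_\nu\Big|\le C\,2^{s/2}\int_\nu\rho^{-\beta_-}\le C\,2^{-s(1/2-\beta_-)}.
\]
The remaining factor $|\lambda|^{-\beta}h^\beta$ equals $1$ if $\lambda$ is coarse, and $2^{s\beta}$ if $\lambda$ is fine. The resulting decay rates are $\frac12-\beta_-$ and $\frac12-\beta_+$. Both are at least $\gamma$, which proves \eqref{eq:entry}.

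\emph{Step 4: exceptional pairs.} Let the operator act on $\psi_\mu$. For $x\in[0,1]$, each component of the result is $2^{s(\beta-1/2)}F(k+1+2^{-s}x)$, and at this point $\rho=k+2^{-s}x$. Integrate against $\phi$, using \eqref{eq:Ffar} if $k\ge1$ and \eqref{eq:F} if $k=0$. This gives the bound $C2^{-s(1/2-\beta_+)}(1+k)^{-q}$, and \eqref{eq:entry} follows.

\emph{Step 5: matchings.} Given one member of a pair and the type, the other member has at most two possible lengths and a bounded number of possible positions. So each $\lambda$ and each $\mu$ has at most $u_0$ partners of a given type, for an absolute constant $u_0$. They can be listed in a fixed order in $\cO(1)$ operations.

Let $(\lambda,\mu)$ have type $(s,k)$. Suppose that $\mu$ is the $u$-th partner of $\lambda$ of this type, and that $\lambda$ is the $u'$-th partner of $\mu$. Give the pair the label
\[
e=u_0^2\big(\pr(s+1,k+1)-1\big)+u_0(u-1)+u'.
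\]
The label and either member determine the other member. The pairs with label $e$ therefore form the graph of a partial injection $\tau_e$, which can be evaluated in both directions in $\cO(1)$ operations. Finally $e\le C(1+s+k)^2$, so
\[
2^{-\gamma s}(1+k)^{-q}\le C(1+s+k)^{-q}\le Ce^{-q/2}.
\]
Applying \eqref{eq:entry} to the kernels $\kappa_a$ and $\tilde\kappa_a$ proves \eqref{eq:decay}.
\end{proof}

\subsection{Proof of the pivot lemma}\label{pf:pivot}

\begin{proof}[Proof of Lemma \ref{lem:pivot}]
Let $\delta_j=\min(\theta_j,1-\theta_j)$. Since $r\notin V_L$, we have $\delta_L>0$. While $\delta_j<\frac14$, the endpoint nearest to $r$ stays the same and $\delta_{j+1}=2\delta_j$. Hence
\[
J=L+\max\big(0,\lceil-\log_2(4\delta_L)\rceil\big).
\]
For $L\le j<J$, the nodes $\lambda_j$ and $\lambda_J$ share that endpoint, and $\delta_j\le2^{j-J}$.

Let $\Psi(\theta)=\int f_\theta\,\psi^\top$ and $\Delta(h)=\mathrm{diag}(1,h,\dots,h^{q-1})$. By scaling, the $a$-th block of $c_{\lambda_j}(r)$ is $2^{-j(\alpha_a+1/2)}\Delta(2^{-j})\Psi(\theta_j)$.

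We claim that $\Psi(\theta)$ is invertible for $0<\theta<1$. Suppose that $\Psi(\theta)w=0$, and put $g=\psi^\top w$. Then $g$ is orthogonal on $[0,\theta]$ to all polynomials of degree less than $q$. By its vanishing moments, the same holds on $[\theta,1]$. One of these two intervals lies in a half of $[0,1]$. On that half $g$ is itself such a polynomial, so it vanishes there. The vanishing moments then force $g=0$ on the other half, so $w=0$. By continuity, $\Psi(\theta)^{-1}$ is bounded on $[\frac14,\frac34]$.

The $a$-th block of $R_j$ is therefore well defined, and equals
\[
2^{(J-j)(\alpha_a+1/2)}\,\Psi(\theta_J)^{-1}\,\Delta(2^{J-j})\,\Psi(\theta_j).
\]
For $j\ge J$ its norm is at most $C2^{-(j-J)(1/2+\alpha_a)}$. For $j<J$, note that row $l$ of $\Psi(\theta)$, counted from $0$, is
\[
\int_0^\theta\frac{(\theta-u)^l}{l!}\,\psi(u)^\top du=-\int_\theta^1\frac{(\theta-u)^l}{l!}\,\psi(u)^\top du .
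\]
Its norm is thus at most $C\min(\theta,1-\theta)^{l+1}$. It follows that $\|\Delta(2^{J-j})\Psi(\theta_j)\|\le C2^{j-J}$, so the block has norm at most $C2^{-(J-j)(1/2-\alpha_a)}$. Since $\frac12\pm\alpha_a\ge\gamma$, the lemma follows.
\end{proof}

\end{document}
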